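# Critical Event Thresholds for Regulating Right-Invertible Linear Systems in Unknown Scenes using Neuromorphic Vision Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neuromorphic vision sensor reports only the instants at which the log-brightness of a pixel has changed by a threshold $h$, together with the sign of the change. We study feedback from these events in a static Lipschitz scene that is unknown, except that it has contrast at least $\chi$ in every direction near the set-point. The plant is any stabilizable, detectable, right-invertible linear system that moves the camera in $p$ dimensions. Its input is unconstrained, and bounds on the initial state, disturbance and sensor noise are known. We show that one ideal pixel keeps the camera near the set-point, without drift, whenever threshold plus noise is below $\chi/(10p+5)$. We then study the largest threshold $h^*$ below which a deterministic controller can keep the state bounded in all such scenes, under sufficiently small noise. For $p=1$ and a plant that is not asymptotically stable, $h^*=\chi/2$ if the plant has no pole at the origin, and $h^*=\chi/3$ if it has one. With a pole at the origin, $h^*=\chi/3$ also for $p=2$, and $h^*$ is of order $\chi/p$ in general.

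## I. Introduction

Each pixel of a Dynamic Vision Sensor (DVS) [1] fires a "retinal event" when its log-brightness has moved by a threshold $h$ since its previous event. What an event says about motion therefore depends on the scene. If the brightness profile is known and monotone, the event indicates a known displacement. If the profile is unknown, it does not even indicate the direction of motion. Since a robot seldom knows its surroundings in advance, we ask what can still be guaranteed in that case, and how coarse the sensor may be.

*Literature Review.* Singh, Yong and Frazzoli [2], building on [3], regulate a linear time invariant (LTI) system from DVS events and compute the largest threshold that their $H_\infty$ design certifies. A stochastic version appears in [4]. In [2] the luminance is a known linear function of the state and the initial trigger references lie in known intervals. Realistic luminance profiles are listed there as an open direction. Mordad et al. [5] recently proved local orbital stability for a ground vehicle that moves along a line and faces designed patterns. Sontag, Biswas and Cowan [6] characterize observability for sensors that respond to the rate of change of a given analytic scene. Yuceel, Liberzon and Mitra [7] localize an unstable system from a one-bit sensor that detects a ball of known radius and unknown center.

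Unknown scenes are routinely handled by event-based tracking and mapping algorithms [8], [9], and deliberate small motions have been used to keep a DVS firing [10]. We are not aware of a closed-loop guarantee for such methods in general scenes, or of a matching impossibility result.

Our controllers use two familiar ideas: set-membership estimation [11] and successive elimination of finitely many hypotheses [12]. Their analysis uses the universal chord theorem of Lévy and Hopf [13], [14] and a halving argument of Stromquist and Woodall [15].

*Contributions.* We treat both questions of [2], controller design and largest threshold, for unknown Lipschitz scenes of contrast $\chi$. The plant is stabilizable, detectable and right-invertible, and all uncertainties have known bounds; see (A1)–(A3).

First, we give a controller that regulates the camera position with a single pixel (Theorem 1). Its error is at most proportional to the radius over which the scene shows its contrast, plus the disturbance bound. The controller scans the scene, but with a sufficiently wide and dense pixel array the scanning stops after a finite time. For translation-invariant plants and one pixel, a lower bound of the same form holds even for controllers that have a map and read brightness directly (Proposition 2).

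Second, we study the critical threshold $h^*$ for keeping the state bounded under small noise, over all deterministic controllers. When the system matrix $A$ is not Hurwitz, Theorem 2 gives:

| | $p=1$ | $p=2$ | $p\ge3$ |
|---|---|---|---|
| $A$ singular | $h^*=\chi/3$ | $h^*=\chi/3$ | $\frac{\chi}{10p+5}\le h^*\le\frac{2\chi}{p-1}$ |
| $A$ invertible | $h^*=\chi/2$ | $\chi/3\le h^*\le\chi/2$ | $\frac{\chi}{10p+5}\le h^*\le\chi/2$ |

The first column covers every plant considered in [2]. A contrast above $2h$ ensures that a landmark produces events. The value $\chi/3$ arises because, up to contrast $3h$, arbitrarily small noise can make a featureless periodic background imitate a slowly moving landmark.

These are limits on information. We impose no actuator bounds or pixel refractory period, and the controllers that approach the exact thresholds are not computationally efficient.

*Outline.* Section II states the model and the problem. Section III constructs the controllers and proves the converse results. Section IV gives examples, and Section V lists open questions.

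## II. Problem Formulation

*LTI System.* As in [2], we move a stabilizable set-point to the origin by shifting the state and input. We then consider
$$\dot x=Ax+Bu+d,\qquad y=Cx\in\mathbb R^p, \tag{1}$$
where $y$ is the camera position and $d$ is a measurable disturbance. We write $|\cdot|$ for the Euclidean norm and $\mathcal B(\rho)$ for the closed ball of radius $\rho$ about the origin of $\mathbb R^p$.

*Scene Model.* A scene is a continuous function $f:\mathbb R^p\to\mathbb R$, the logarithm of the luminance. Its *contrast* at radius $\ell$ is
$$\chi_f(\ell)\triangleq\min_{|v|=1}\ \max\{|f(z)-f(z')|:\ z,z'\in\mathcal B(\ell),\ z-z'\in\mathbb Rv\}.$$
The minimum is attained, since the inner maximum is continuous in $v$. Small contrast means that the scene is nearly constant along some direction, which is the aperture problem of computer vision.

*DVS Model.* The sensor has $r\ge1$ pixels at known offsets $\delta_1=0,\delta_2,\dots,\delta_r$. Pixel $i$ receives
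$$g_i(t)=f(y(t)+\delta_i)+\omega_i(t),$$
where the noise $\omega_i$ is continuous. Its trigger reference $q_i$, on the logarithmic scale, starts at an unknown value with $|g_i(0)-q_i(0)|<h$. When $|g_i-q_i|$ reaches $h$, the pixel fires an event of polarity $\operatorname{sgn}(g_i-q_i)$ and resets $q_i$ to $g_i$. Let $s_i(t)$ be the sum of its polarities up to time $t$. Then
$$q_i=q_i(0)+hs_i,\qquad |g_i-q_i|<h\ \text{ always},\qquad g_i=q_i\ \text{ at each event}. \tag{2}$$
For the first pixel we write $s=s_1$, $g=g_1$ and $L_j=q_1(0)+jh$. The model of [2] has $p=1$, with $f$ the logarithm of a known affine function.

*Combined System.* We make the following assumptions, in which $X,D,\nu,\Lambda,\ell,\chi$ are known positive constants.

**(A1)** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and the rational matrix $C(\lambda I-A)^{-1}B$ has full row rank (right invertibility).

**(A2)** $f$ is $\Lambda$-Lipschitz and $\chi_f(\ell)\ge\chi$. In particular, we may assume $\chi\le2\Lambda\ell$.

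**(A3)** $|x(0)|\le X$, $|d|\le D$, $|\omega_i|\le\nu$ and $|\Pi y(0)|\le\ell$, where $\Pi$ is the orthogonal projector onto $C\ker A$.

Right invertibility is automatic if $p=1$ and $A$ is not Hurwitz, because the transfer function then has a pole. The condition on $\Pi y(0)$ is void if $A$ is invertible. Otherwise some such condition is needed, since translating both the scene and the camera along $C\ker A$ leaves all events unchanged.

A *scenario* is a choice of $f$, $x(0)$, $d$, $\omega_i$ and $q_i(0)$ satisfying these conditions. A *controller* is a deterministic causal rule that produces, from the events, an input that is bounded on bounded time intervals. For a given plant, pixel array and $\chi$, we call $h$ *admissible* if, for all $X,D,\Lambda,\ell$, there are $\nu>0$ and a controller that keeps $x$ bounded in every scenario.

**Problem 1.**
1. Design a controller that regulates (1) to a neighborhood of the set-point in every scenario, and bound the size of that neighborhood.
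2. Find $h^*$, the supremum of the admissible thresholds.

## III. Controller Design

We split the motion into a known fast scan and an unknown slow part. An estimator recovers the slow part from the events, with an error that does not accumulate. A linear compensator then acts on this estimate.

### A. Design of the scan

Let $\xi$ solve $\dot\xi=A\xi+Bu$ with $\xi(0)=0$.

**Lemma 1.** *(a) Every smooth path $\varphi$ in $\mathbb R^p$ that vanishes with all its derivatives at $t=0$ equals $C\xi$ for an input that depends causally on $\varphi$.*

*(b) Given $\tau>0$ and a closed polygonal line in $\mathcal B(\rho)$ starting at $0$, there is an input for which $C\xi$ traces the line during an initial part of $[0,\tau]$, $|C\xi|\le\rho$ on $[0,\tau]$, and $\xi(\tau)=0$.*

*Proof.* Let $M(\lambda)=\operatorname{adj}(\lambda I-A)B$. By right invertibility, $CMH=\pi I$ for a polynomial matrix $H$ and a nonzero polynomial $\pi$. Write $\partial=d/dt$. For any smooth $\psi$, the pair
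$$\xi=M(\partial)H(\partial)\psi,\qquad u=\det(\partial I-A)H(\partial)\psi$$
solves the state equation, and $C\xi=\pi(\partial)\psi$. For (a), solve $\pi(\partial)\psi=\varphi$ with zero initial data.

For (b), let $\varphi$ trace the line smoothly during $[0,\tau']$, where $\tau'<\tau/2$, and vanish afterwards. On $[\tau/2,\tau]$, the function $\psi$ and each of its derivatives are $O(\rho\tau')$. Multiply $\psi$ by a fixed smooth cutoff that equals $1$ on $[0,\tau/2]$ and $0$ near $\tau$, and take $\tau'$ small. ∎

We divide time into cycles $[t_k,t_{k+1}]$ and run one scan in each. Thus $y=w+C\xi$, where $w$ is the slow part. Put $w_k=w(t_k)$. For now, suppose that
$$|w_k|\le R_k,\qquad |w(t)-w_k|\le a\quad\text{on }[t_k,t_{k+1}], \tag{3}$$
where the bounds $R_k$ are known and nonincreasing. The resolution $a$ is specified below and always satisfies $a\le\ell/20$. Section III-C enforces (3).

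Let $\mathcal G=(2a/\sqrt p)\,\mathbb Z^p$, so that every point is within $a$ of $\mathcal G$. The vertices of the $k$-th scan form a finite set $Z_k\subset\mathcal G$. A *visit* to $z$ is an instant at which the scan is at the vertex $z$.

### B. Design of the estimators and error quantification

A *track* is a sequence $m_0=0,m_1,\dots,m_n$ in $\mathcal G$ with $|m_k-m_{k-1}|\le3a$. It is a hypothesis about the displacements $w_k-w_0$. Its errors
$$\gamma_k\triangleq w_k-w_0-m_k$$
satisfy $\gamma_0=0$ and $|\gamma_k-\gamma_{k-1}|\le4a$. Rounding $w_k-w_0$ to $\mathcal G$ gives the *true track*, for which $|\gamma_k|\le a$.

An estimator is a test on tracks. It has *accuracy* $E$ if, whenever (3) holds for $k\le n$, the true track passes and every passing track has $|\gamma_n|<E$.

If $|\gamma_n|\ge E$, we define the *error path* as the polygon through $\gamma_0,\gamma_1,\dots$, stopped when its norm first equals $E$. Each of its points is within $4a$ of a vertex $\gamma_k$ reached before the stop, and these vertices have $|\gamma_k|<E$.

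Assumption (A2) concerns straight displacements, whereas an error path may wind. The following lemma connects the two. Its proof is the halving argument of [15].

**Lemma 2.** *Let $\gamma:[0,1]\to\mathbb R^p$ be a polygonal path with $\gamma(0)=0$. For every dyadic $\alpha\in[0,1]$, the vector $\alpha\gamma(1)$ is a sum of at most $2p+1$ terms $\pm\gamma(t)$.*

*Proof.* Identify the ends of $[0,1]$ to form a circle. Call $\alpha$ good if $\int_S\gamma'=\alpha\gamma(1)$ for a union $S$ of at most $p$ arcs. The numbers $0$ and $1$ are good. If $\alpha$ is good, so is $1-\alpha$, by taking the complement.

The Hobby–Rice theorem [16] states that, given $p$ integrable real functions on an interval, at most $p$ cuts divide the interval into two classes of pieces over which each function has equal integrals. Apply it to the components of $\gamma'$, with the arcs of $S$ laid end to end. This produces at most $2p$ arcs, so one class has at most $p$. Hence $\alpha/2$ is good, and so all dyadic numbers in $[0,1]$ are good.

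Each arc contributes two terms $\pm\gamma(t)$. An arc through the identified point contributes the additional term $\gamma(1)$. ∎

*First estimator.* Let $\sigma=h+\nu$, $a=\sigma/(11\Lambda)$ and $Q=(4p+3)\ell$. Take $Z_0=\mathcal G\cap\mathcal B(3R_0+Q+3\ell)$. For $k\ge1$, take $Z_k=\{0\}$, that is, no scan, if every point of $\mathcal B(R_k+Q)$ is within $a$ of some $\delta_i$. Otherwise take $Z_k=\mathcal G\cap\mathcal B(R_k+Q+a)$.

Let $F_k(i,z)$ be the value of $hs_i$ at the first visit to $z$ in cycle $k$. A track passes if
$$|F_k(i,z)-F_0(i,z+m_k)|\le2\sigma+3\Lambda a \tag{4}$$
for all $k\le n$, all pixels $i$, and all $z\in Z_k$ with $z+m_k\in Z_0$.

**Lemma 3.** *If $\chi>(10p+5)\sigma$, the first estimator has accuracy $2\ell$.*

*Proof.* By (2) and (3),
$$|F_k(i,z)+q_i(0)-f(w_k+z+\delta_i)|\le\sigma+\Lambda a. \tag{5}$$
The two scene points compared in (4) differ by $\gamma_k$. Hence the true track passes.

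Suppose that a passing track has an error path $\gamma:[0,1]\to\mathcal B(2\ell)$ with $|\gamma(1)|=2\ell$. Fix $P\in\mathcal B(Q)$ and a vertex with $|\gamma_k|<2\ell$. There are $i$ and $z\in Z_k$ such that $P'=w_k+z+\delta_i$ is within $a$ of $P$ and $|z|\le R_0+Q+a$. Since $|m_k|\le2R_0+2\ell$, we have $z+m_k\in Z_0$. Then (4) and (5) give
$$|f(P')-f(P'-\gamma_k)|\le4\sigma+5\Lambda a.$$
Replacing $P'$ by $P$ costs $2\Lambda a$. Replacing $\gamma_k$ by a nearby point of the path costs $4\Lambda a$. Therefore
$$|f(P)-f(P-\gamma(t))|\le5\sigma\qquad\text{for all }P\in\mathcal B(Q),\ t\in[0,1].$$

Let $z\in\mathcal B(\ell)$ and let $\alpha\in[0,1]$ be dyadic. By Lemma 2, we can go from $z$ to $z+\alpha\gamma(1)$ in at most $2p+1$ steps $\pm\gamma(t)$. All intermediate points lie in $\mathcal B(Q)$, so
$$|f(z+\alpha\gamma(1))-f(z)|\le(10p+5)\sigma.$$
By continuity this holds for all $\alpha\in[0,1]$. These pairs include every chord of $\mathcal B(\ell)$ parallel to $\gamma(1)$, which contradicts (A2). ∎

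*Second estimator.* This estimator uses only the first pixel. It exploits the last property in (2): at an event, the signal lies exactly on a level $L_j$. Let $h<\chi/3$, and put
$$\eta=\min\{h,(\chi-3h)/2\},\qquad a=\eta/(26\Lambda),\qquad E=4\ell^2/a.$$
Take $Z_k=\mathcal G\cap\mathcal B(R_k+3E)$, and join two of its points by an edge if they are at most $12a$ apart. The $k$-th scan runs through every simple path of this finite graph, in both directions.

A track passes if, for every unit vector $v$, there are $z^+,z^-\in\mathcal G$, $j\in\mathbb Z$ and $\beta\in[-2\ell,2\ell]$ such that $|z^+-z^--\beta v|\le2a$ and, in every cycle $k\le n$:

- $|z^\pm-m_k|\le R_k+2\ell$;
- $s\ge j+1$ at every visit to $z^+-m_k$;
- $s\le j-1$ at every visit to $z^--m_k$.

**Lemma 4.** *If $p\le2$, $h<\chi/3$ and $\nu\le\eta/4$, the second estimator has accuracy $E$.*

*Proof.* Given $v$, choose $U,V\in\mathcal B(\ell)$ with $U-V=\beta v$ and $f(U)-f(V)\ge\chi$. The interval $[f(V)+\eta,f(U)-\eta]$ has length at least $3h$, so it contains three levels $L_{j-1},L_j,L_{j+1}$. Round $U-w_0$ and $V-w_0$ to grid points $z^+$ and $z^-$.

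For the true track, the camera is within $3a$ of $U$ at each visit to $z^+-m_k$. Since $\nu+3\Lambda a\le\eta$, we have $g\ge L_{j+1}$ there, and so $s\ge j+1$. The argument for $z^-$ is the same, and $|z^\pm-m_k|\le R_k+\ell+2a$. Thus the true track passes.

Now suppose that a passing track has an error path ending at $Ev$, with $|v|=1$. Take $z^\pm,j,\beta$ for this $v$. The universal chord theorem [13], [14] states that a plane path containing two points with difference $z$ also contains two points with difference $z/N$, for every positive integer $N$. If $\beta\ne0$, then $N=\lceil E/|\beta|\rceil$ satisfies
$$0\le|\beta|-E/N\le\beta^2/E\le a.$$
So the error path has two points whose difference is within $a$ of $\beta v$. This is trivially true for $\beta=0$ as well. Passing to nearby vertices, we obtain indices $k_1,k_2$ with
$$|(z^++\gamma_{k_1})-(z^-+\gamma_{k_2})|\le11a. \tag{6}$$

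Put $P_k=w_0+z^++\gamma_k=w_k+z^+-m_k$. At a visit to $z^+-m_k$ in cycle $k$, we have $s\ge j+1$ and hence $g>L_j$. Therefore
$$f(P_k)>L_j-\nu-\Lambda a. \tag{7}$$

Consider the points $P_k-w_{k_2}$ as $k$ runs from $k_2$ to $k_1$. They start at $z^+-m_{k_2}$, stay within $2E$ of it, and move in steps of at most $4a$. By (6), they end within $11a$ of $z^--m_{k_2}$. Round them to $\mathcal G$, append $z^--m_{k_2}$, and erase loops. This gives a simple path in the graph on $Z_{k_2}$, every point of which is within $11a$ of some $P_k-w_{k_2}$.

The scan follows this path during cycle $k_2$. While it does so, the camera is within $12a$ of some $P_k$, and (7) gives
$$g>L_j-2\nu-13\Lambda a\ge L_{j-1}.$$
However, $s$ falls from at least $j+1$ to at most $j-1$ along the path. This requires an event with $g=L_{j-1}$, a contradiction. ∎

### C. Design of the feedback

The estimators measure displacement from the unknown point $w_0=y(0)$. We treat $b=(I-\Pi)w_0$ as an additional constant state.

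**Proposition 1.** *Suppose that one of the two estimators has accuracy $E\ge2\ell$. Then there is a controller that keeps $x$ bounded and, after a finite time, gives*
$$|x-\xi|,\ |w|\le R_k=c(E+D),$$
*where $c$ depends only on $(A,B,C)$.*

*Proof.* Let $x_s=x-\xi$, so that $w=Cx_s$. The system with state $(x_s,b)$, where $\dot b=0$ and $b\in(C\ker A)^\perp$, is detectable from the output $Cx_s-b$. Indeed, $Ax_s=0$ and $Cx_s=b$ force $b=0$, and then $x_s=0$ by (A1). At nonzero eigenvalues the Hautus test reduces to that for $(A,C)$.

Choose stabilizing observer gains $G_1,G_2$, and choose $K$ so that $A+BK$ is Hurwitz. Let $m(t)=0$ in cycle $0$. In cycle $k+1$, let $m(t)$ be the endpoint of any track that passes through cycle $k$. Starting from $\hat x=0$ and $\hat b=0$, apply
$$u=K\hat x+u_{\rm scan},\qquad \dot{\hat x}=(A+BK)\hat x+G_1(m-C\hat x+\hat b),\qquad \dot{\hat b}=G_2(m-C\hat x+\hat b).$$
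The variables $(x_s,x_s-\hat x,b-\hat b)$ obey a stable linear system driven by $d$ and by
$$e=m-(w-w_0)-\Pi w_0.$$
Hence there are $c,\mu>0$, depending only on the plant, such that as long as $|e|\le2E$,
$$|x_s|,\ |w|,\ |\dot w|\le R(t)\triangleq c\max\{Xe^{-\mu t},E+D\}.$$
Set $t_0=0$, $R_k=R(t_k)$ and $t_{k+1}=t_k+a/R_k$. Then $t_k\to\infty$.

Assume that (3) and $|e|\le2E$ hold in all cycles before $k$. The accuracy of the estimator and (A3) give $|e(t_k)|\le E+a+\ell$. During cycle $k$, as long as $|e|\le2E$, both $w$ and $e$ move by at most $a$. Since $E+2a+\ell<2E$, the bound $2E$ is never reached. Thus both properties hold in cycle $k$, and by induction in all cycles.

Eventually $R_k$ is constant and the same scan is repeated in every cycle. So $\xi$ is bounded, and so is $x$. ∎

We can now solve Problem 1-1.

**Theorem 1.** *Assume (A1)–(A3) and $h+\nu<\chi/(10p+5)$. There are a constant $c_0$, depending only on $(A,B,C)$, and a controller such that, in every scenario and for any $r\ge1$, the state is bounded and*
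$$\limsup_{t\to\infty}|y(t)|\le c_0(\ell+D).$$
*If, in addition, every point of $\mathcal B(c_0(\ell+D))$ is within $(h+\nu)/(11\Lambda)$ of a pixel offset, then scanning stops after a finite time and*
$$\limsup_{t\to\infty}|x(t)|\le c_0(\ell+D).$$

*Proof.* Apply Proposition 1 with Lemma 3. For large $k$ we have $R_k\le2c(\ell+D)$, and Lemma 1 gives $|y|\le2R_k+Q+a$. Take $c_0=4c+4p+4$. Under the additional hypothesis, $Z_k=\{0\}$ for large $k$, so $\xi=0$ from then on. ∎

The dependence on $\ell$ is not caused by ignorance of the scene or by the use of events.

**Proposition 2.** *Let $C\ker A=\mathbb R^p$, and let $f$ satisfy $\chi_f(3\epsilon+\max_i|\delta_i|)\le\nu$. Then no controller achieves $\limsup|y|<\epsilon$ from $x(0)=0$ for all $|d|\le D$ and $|\omega_i|\le\nu$, even if it knows $f$ and reads the signals $g_i$ directly.*

*Proof.* Let $v$ attain the minimum in the contrast, and choose $x_v\in\ker A$ with $Cx_v=v$. Suppose that the run without disturbance or noise has $|y|<\epsilon$ after some time. After that time, raise $\alpha(t)$ from $0$ to $2\epsilon$ slowly enough that $d=\dot\alpha x_v$ satisfies $|d|\le D$. Put
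$$\omega_i=f(y+\delta_i)-f(y+\delta_i+\alpha v),$$
so that $|\omega_i|\le\nu$. With this disturbance and noise, the trajectory $x+\alpha x_v$ produces the same signals and hence the same input. Its position eventually has norm greater than $\epsilon$. ∎

### D. The largest event threshold

Lemma 4 and Proposition 1 show that every $h<\chi/3$ is admissible when $p\le2$. We can do better when $p=1$ and $A$ is invertible. Two hypotheses that are far apart must then move quickly relative to each other. The controller can hold the camera still according to one of them while the other predicts an event.

**Proposition 3.** *Assume (A1), $p=1$ and $A$ invertible. Then every $h<\chi/2$ is admissible.*

*Proof.* Let $\eta=\min\{h,(\chi-2h)/2\}$, $\nu=\eta/4$ and $a=\eta/(20\Lambda)$. In each scenario, choose $U,V\in[-\ell,\ell]$ with $f(U)-f(V)\ge\chi$. Then choose $j$ with $f(U)\ge L_j+\eta$ and $f(V)\le L_{j-1}-\eta$. We have $|U-V|>40a$ and
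$$s\ge j\ \text{ if }|y-U|\le10a,\qquad s<j\ \text{ if }|y-V|\le10a. \tag{8}$$
The numbers $j,U,V,y(0)$ are bounded uniformly over scenarios. We can therefore partition the scenarios into finitely many *types*, within each of which $j$ is constant and $U,V,y(0)$ vary by at most $a$.

A scenario is *alive* if, under the input applied so far, it produces the observed events. A type is alive if one of its scenarios is. The true scenario is always alive.

The difference $\tilde x$ between two trajectories with the same input obeys $\dot{\tilde x}=A\tilde x+\tilde d$, where $|\tilde d|\le2D$. By detectability,
$$\sup_{[0,t]}|\tilde x|\le c_1\Big(X+D+\sup_{[0,t]}|C\tilde x|\Big). \tag{9}$$
So there is $T>0$ such that $|C\tilde x|\le3\ell$ on $[0,t]$ implies that $C\tilde x$ varies by at most $a$ on $[t,t+T]$. We use cycles $t_k=kT$ and maintain the following invariant.

**(I)** Any two scenarios of one type that are alive at $t_k$ have $|C\tilde x|\le3\ell$ on $[0,t_k]$.

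At $t_k$, choose an alive representative of each alive type $\theta$. Let $y_\theta$ be its position, continued with zero disturbance. By (I), every alive scenario of type $\theta$ has $|y-y_\theta|\le4\ell$ during the cycle, and $y-y_\theta$ varies by at most $a$. Lemma 1(a) lets us steer any one $y_\theta$ along a smooth path. The differences $y_\theta-y_{\theta'}$ do not depend on the input. Each cycle has three phases of equal length.

*Phase 1.* For each alive type in turn, sweep $y_\theta$ across $[-6\ell,6\ell]$.

This preserves (I). Suppose that two scenarios of one type, alive at $t_{k+1}$, violate it during cycle $k$. Their positions then satisfy $|y-y'|>2\ell$ at $t_k$ and $|y-y'|\le a$ at time $0$. Take $U,V$ from either scenario. After exchanging $y$ and $y'$ if necessary, $y-y'=U-V$ at some instant of an earlier cycle. During the sweep of that cycle, $y$ passed through $U$ while $y'$ was within $a$ of $V$. By (8), both $s\ge j$ and $s<j$, a contradiction.

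*Phase 2.* Let $J$ be the number of points in $a\mathbb Z\cap[-5\ell,5\ell]$. We run a test only if there are two alive types for which $\Delta=y_\theta-y_{\theta'}$ increases by $4\ell J$ between two instants of this phase. In that case, choose $J$ consecutive windows in each of which $\Delta$ increases by $4\ell$. Assign one window to each $z\in a\mathbb Z\cap[-5\ell,5\ell]$. In the window for $z$, carry out the following steps, completing the first two before $\Delta$ has varied by $a$.

1. Bring $y_\theta$ to $z$, with $y_{\theta'}$ at rest.
2. Decrease $y_{\theta'}$ in at most $\lceil3\ell/a\rceil$ smooth monotone steps of size $a$. Stop after the step in which the truth value of "$s\ge j$" first changes, and call that event the *trigger*.
3. Hold $y_{\theta'}$ constant until the window ends.

In an alive scenario of type $\theta'$, the camera stays within $2a$ of its position at the trigger for the rest of the window. Since $2\Lambda a+2\nu<h$, the first pixel fires no further event in that window.

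Now take an alive scenario of type $\theta$, and let $W=\max\{U,V\}$. In some window, step 1 leaves $y$ within $2a$ of $W$. During step 2 we have $y\le W+4a$, and completing that step would carry $y$ past $\min\{U,V\}$. By (8), a trigger occurs, at a position $y<W$. At the end of the window,
$$y\ge(W-2a)-(3\ell+a)+(4\ell-a)-a>W.$$
So $y$ returns through $W$, and (8) forces a further event of the first pixel. Whatever is observed, at least one of the two types is no longer alive after the test.

*Phase 3.* Let $\hat x_k$ be the state at $t_k$ of any representative. Steer the response $\xi$ to this cycle's input to $(e^{(A+BK)T}-e^{AT})\hat x_k$, which lies in the controllable subspace. Then
$$x(t_{k+1})=e^{(A+BK)T}x(t_k)+O(|\hat x_k-x(t_k)|+D). \tag{10}$$

Only finitely many tests can occur. After the last one, every difference $y_\theta-y_{\theta'}$ has oscillation less than $4\ell J$ during Phase 2. These differences belong to the finite-dimensional space of functions $Ce^{A(t-t_k)}\tilde x$. Because $A$ is invertible, this space contains no nonzero constant, so oscillation on an interval is a norm on it.

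The differences are therefore bounded throughout each such cycle, uniformly in $k$. The same is then true of the position difference between any two alive scenarios. Scenarios alive now were alive in all earlier cycles, and differences are uniformly bounded on the finite interval up to the last test. Hence (9) bounds $|\hat x_k-x(t_k)|$ for every representative, and (10) bounds $x(t_k)$. With fixed time profiles in Phases 1 and 3, the state is also bounded between these instants. ∎

The converse results rest on the fact that small noise can select among borderline event sequences.

**Lemma 5.** *Let $\varphi(t)$ be continuous, and let $N(t)$ be a right-continuous integer-valued function with locally finitely many jumps, all of size one. Suppose that $|\varphi-hN|\le h$ always and that $\varphi=hN$ at each jump. Then for every $\nu>0$ there is a continuous $\omega$ with $|\omega|\le\nu$ such that a pixel with signal $\varphi+\omega$ and $q(0)=hN(0)$ has $q=hN$ at all times.*

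*Proof.* Let $\tilde N$ interpolate linearly the values of $N$ at time $0$ and at the jumps, and keep it constant after the last jump, if there is one. Then $|\tilde N-N|<1$. For $0<\mu<1$, the signal $g=(1-\mu)\varphi+\mu h\tilde N$ satisfies $|g-hN|<h$ always and $g=hN$ at the jumps. Finally, $|g-\varphi|\le2\mu h\le\nu$ for small $\mu$. ∎

In the next two proofs, $x_v\in\ker A$ is chosen so that $v=Cx_v$ is a unit vector. This is possible by detectability.

**Proposition 4.** *Assume (A1) and $A$ singular. Then no $h\ge\chi/3$ is admissible.*

*Proof.* Choose the unit of length so that the pixel offsets are pairwise at most $1/2$ apart. Put
$$\psi(z)=v^\top z+|z-(v^\top z)v|.$$
This function is $2$-Lipschitz and satisfies $\psi(z+\alpha v)=\psi(z)+\alpha$.

Let $\Phi(\zeta)=\operatorname{dist}(\zeta,2\mathbb Z)$ for $\zeta\le0$, a sawtooth between $0$ and $1$. For $\zeta\ge0$, let $\Phi$ interpolate the following values linearly:

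| $\zeta$ | $[0,6]$ | $7$ | $[8,13]$ | $[14,19]$ | $[20,\infty)$ |
|---|---|---|---|---|---|
| $\Phi$ | $0$ | $-1$ | $0$ | $1$ | $2$ |

Call $[1,6]$, $[8,13]$ and $[14,19]$ the *plateaus*, and call $[2,5]$, $[9,12]$ and $[15,18]$ their *cores*.

Consider the scenes $h\Phi(\psi)$ and $h\Phi(-\psi)$. For a unit vector $v'$ with $v^\top v'\ge0$, the values $\psi(-20v+tv')$, $0\le t\le40$, cover $[-20,20]$. Hence both scenes have contrast $3h\ge\chi$ at radius $\ell=60$, and both satisfy (A2) with $\Lambda=2h$.

Fix $X,D,\nu>0$ and a controller. We construct a run $x$ in the first scene, with $x(0)=0$ and disturbance $d$. We also construct a run $x+\alpha x_v$ in the second scene, with the same input and disturbance $d+\dot\alpha x_v$. Here $\alpha$ is nondecreasing and $\alpha(0)=0$. The noiseless signals of the two runs are $h\Phi(\zeta_i)$ and $h\Phi(\zeta_i')$, where
$$\zeta_i=\psi(y+\delta_i),\qquad\zeta_i'=-\zeta_i-\alpha.$$
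Let $N_i$ start at $0$ and be set to $j\in\{0,1\}$ whenever $\Phi(\zeta_i)=\Phi(\zeta_i')=j$. We give the jumps of the $N_i$ to the controller as its events. We will choose $d$ and $\alpha$ so that $\alpha\to\infty$ and:

**(P)** $\alpha$ changes by at most $1$ on any time interval during which one of the $\zeta_i,\zeta_i'$ stays in a core.

Assume (P). When $\zeta_i$ crosses a core, $\zeta_i'$ is negative and changes by at least $2$. It therefore passes both an even and an odd integer, so $N_i$ is set to the level of that plateau.

If $\Phi(\zeta_i)<0$, consider the period since $\zeta_i$ was last outside $(1,13)$; such a time exists because $|\zeta_i(0)|\le1$. In this period $\zeta_i$ has crossed a core of level $0$ and $\Phi(\zeta_i)\le0$ throughout, so $N_i=0$. If $\Phi(\zeta_i)>1$, consider the period since $\zeta_i$ was last at most $14$. In this period it has crossed the core of level $1$ and $\Phi(\zeta_i)\ge1$ throughout, so $N_i=1$. In all other cases $\Phi(\zeta_i)\in[0,1]$.

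Thus $|\Phi(\zeta_i)-N_i|\le1$ always, and the same argument applies to $\zeta_i'$. By Lemma 5, both runs produce exactly these events under noise bounded by $\nu$. Since $\alpha\to\infty$, at least one run is unbounded.

It remains to achieve (P). We alternate *drifts* and *pauses*. In a drift, $d=0$ and $\alpha$ grows by $1$ at the rate $D/|x_v|$. In a pause, $\alpha$ is constant, and we treat the six pairs of a run and a plateau in turn. For each pair we choose $d$, with $|d|\le D$, so as to reach an instant at which some pixel of that run is outside that plateau. At that instant all its pixels are outside the core. A stay in a core therefore cannot contain a whole pause, which gives (P).

Such a choice of $d$ exists. Otherwise all pixels would stay on the plateau forever under every disturbance, and each $N_i$ could jump at most once more. Follow a disturbance that causes the largest number of further jumps, up to the last of them. From then on no disturbance causes an event, so the input is independent of $d$. But the continuations $d=0$ and $d=Dx_v/|x_v|$ give values of $\zeta_1$, and of $\zeta_1'$, that separate without bound. They cannot both stay on the plateau. ∎

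The chord theorem fails in three or more dimensions. The next result shows that this failure limits every controller when $p$ is large.

**Proposition 5.** *Assume (A1), $A$ singular and $p\ge3$. Then no $h\ge2\chi/(p-1)$ is admissible.*

*Proof.* Let $k=\lfloor(p-1)/2\rfloor$. In orthonormal coordinates whose first axis is $v$, define the helix
$$\Gamma(t)=(t,\ e^{\mathrm it}-1,\dots,e^{\mathrm ikt}-1)\in\mathbb R\times\mathbb C^k\subset\mathbb R^p.$$
Let $\Sigma_m$ be the set of sums of at most $m$ terms $\pm\Gamma(t)$, with $\Sigma_0=\{0\}$. For $m\ge1$ it is the sum of a compact set and $2\pi\mathbb Zv$, so it is closed.

We claim that $\Sigma_{2k}$ contains no line through the origin. Its transverse coordinates are bounded, so it suffices to show that $\pi v\notin\Sigma_{2k}$. Suppose that $\pi v=\sum_j\varepsilon_j\Gamma(\tau_j)$, with at most $2k$ terms and $\varepsilon_j=\pm1$. On the unit circle, place mass $\varepsilon_j$ at each $e^{\mathrm i\tau_j}$ and mass $-\sum_j\varepsilon_j$ at $1$. This measure has at most $2k+1$ atoms, and its Fourier coefficients of orders $-k,\dots,k$ vanish. By the Vandermonde determinant, it is zero. Hence $\prod_je^{\mathrm i\varepsilon_j\tau_j}=1$, which contradicts $\sum_j\varepsilon_j\tau_j=\pi$.

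By compactness of the unit sphere, there are $\ell,\rho>0$ such that every line through the origin contains a point of $\mathcal B(\ell)$ at distance at least $\rho$ from $\Sigma_{2k}$. Define
$$W(z)=\min_{m\ge0}\Big\{m+\frac{2k+1}{\rho}\operatorname{dist}(z,\Sigma_m)\Big\}.$$
This function is Lipschitz, vanishes at $0$, and is at least $2k+1$ at the points just found. Since $\Sigma_m\pm\Gamma(t)\subset\Sigma_{m+1}$,
$$|W(z+\Gamma(t))-W(z)|\le1. \tag{11}$$
Let $S(\zeta)=j$ for $|\zeta-2j|\le1/2$, $j\in\mathbb Z$, and interpolate linearly in between. The Lipschitz scene $f=hS(W)$ satisfies
$$\chi_f(\ell)\ge h(k+\tfrac12)\ge h(p-1)/2\ge\chi.$$

Put $x_\Gamma(t)=tx_v+C^\dagger(\Gamma(t)-tv)$, where $C^\dagger$ is a right inverse of $C$. Then $Cx_\Gamma=\Gamma$, and $\dot x_\Gamma-Ax_\Gamma$ is bounded by some $D$. Consider an undisturbed run $x$ from the origin and the run $x+x_\Gamma$, both in the scene $f$. Let $N_i$ be the reference of a noiseless pixel with threshold $1$ and signal
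$$\Psi_i=\tfrac14\big(W(y+\delta_i)+W(y+\delta_i+\Gamma)\big),$$
started at $\lfloor\Psi_i(0)\rfloor$. Give the jumps of the $N_i$ to the controller.

By (11), both values of $W$ are within $1/2$ of $2\Psi_i$. Hence, in both runs, $|S(W)-N_i|\le1$ always and $S(W)=N_i$ at each jump. By Lemma 5, both runs produce these events under arbitrarily small noise. Their difference is unbounded, so one of them is unbounded. ∎

We can now state our answer to Problem 1-2.

**Theorem 2.** *Assume (A1), and let $A$ not be Hurwitz. For any fixed array of $r\ge1$ pixels:*

1. *If $A$ is invertible and $p=1$, then $h^*=\chi/2$.*
2. *If $A$ is singular and $p\le2$, then $h$ is admissible if and only if $h<\chi/3$.*
3. *If $A$ is singular and $p\ge3$, then $\chi/(10p+5)\le h^*\le\min\{\chi/3,\ 2\chi/(p-1)\}$.*
4. *If $A$ is invertible and $p\ge2$, then $\chi/(10p+5)\le h^*\le\chi/2$, and $h^*\ge\chi/3$ when $p=2$.*

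*In each case, every positive threshold below the stated lower bound on $h^*$ is admissible.*

*Proof.* No $h>\chi/2$ is admissible. Indeed, the scene $f(z)=\chi\min\{|z|,1\}$ has contrast $\chi$ at radius $1$, and with $q_i(0)=\chi/2$ and no noise it never produces an event. The input is then independent of $d$. Since $A$ is not Hurwitz, some disturbance bounded by $D$ makes $x$ unbounded.

The other upper bounds are Propositions 4 and 5. The lower bounds follow from Theorem 1, from Lemma 4 with Proposition 1, and from Proposition 3. ∎

**Remark 1.** In cases 1 and 2, the critical threshold does not depend on the number of pixels, on how unstable the plant is, or on its zeros. The only property of the plant that matters is whether it has a pole at the origin.

## IV. Examples

Consider first the plant used in [2]:
$$A=\begin{bmatrix}2&10\\0&5\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\tfrac1{\sqrt5}\begin{bmatrix}2&1\end{bmatrix}.$$
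Suppose that the scene is Lipschitz and that its luminance varies by a factor of two near the set-point, so that $\chi=\ln2$. Theorem 2 gives $h^*=(\ln2)/2\approx0.347$. For a double integrator in the same class of scenes, it gives $h^*=(\ln2)/3\approx0.231$. The exponentially unstable plant thus tolerates the coarser sensor, because its wrong hypotheses cannot drift away slowly.

Next, consider a planar vehicle with a double integrator on each axis and a single pixel. Let the scene be Lipschitz, and twice continuously differentiable near $0$ with invertible Hessian $H$ at $0$. Then $\chi_f(\ell)$ is of order $\ell^2$ as $\ell\to0$. For the upper bound, take $v\perp\nabla f(0)$. For the lower bound, take a chord of direction $v$ and length $\ell/4$ centered at $\pm\ell Hv/(2|Hv|)$. For one choice of sign, $|\partial_vf|$ is at least a fixed multiple of $\ell$ along it.

Let $\nu=h$ and $D\le\sqrt h$, with $h$ small. Starting within $O(\sqrt h)$ of the set-point, the controller of Theorem 1 holds the position to an asymptotic error $O(\sqrt h)$. By Proposition 2, no controller achieves a smaller order from this pixel, even with a map and analog readings.

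## V. Conclusions and Future Work

Under (A1)–(A3), an ideal DVS can regulate a linear system in a static scene of which only a contrast bound and a Lipschitz bound are known. For plants that are not asymptotically stable and move the camera along a line, the critical threshold for boundedness is one half or one third of the contrast, depending on whether the plant has a pole at the origin. With such a pole, it is also one third in the plane, and it decreases in proportion to $1/p$ in higher dimensions.

We have not determined $h^*$ for invertible $A$ and $p\ge2$, or its exact value for singular $A$ and $p\ge3$. Our scans may also require large and fast inputs. Actuator limits, refractory periods and unequal positive and negative thresholds all lie outside the present model, and their effect on the critical threshold remains open.
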